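\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm,a4paper]{geometry}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}
\setlist{noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lo}{\underline{u}}
\newcommand{\hi}{\overline{u}}
\newcommand{\cw}{c_w}
\newcommand{\op}[1]{\langle #1\rangle}
\newcommand{\Paradox}{\textnormal{\textsc{Paradox}}}

\begin{document}

\title{Minimum cost network flow with interval capacities:\\ The more-for-less paradox can take any shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a minimum cost flow problem with interval capacities, let $\cw(f)$ be the worst optimal value over the scenarios that admit a flow of integer size $f$. Rada et al.\ (2026) observed a more-for-less paradox: $\cw(f)$ may decrease as $f$ grows. We determine how irregular this dependence can be. Every nonnegative function on $\{0,\dots,F\}$ that vanishes at $0$ equals $\cw$ for some acyclic network. If the function is the maximal output of a Boolean circuit over its witness bits, a number of arcs linear in the size of the circuit suffices. As a consequence, deciding whether a given network exhibits the paradox is $\Sigma_2^p$-complete, even if only one arc has a nonzero cost. The problem is $\Delta_2^p$-complete for capacities written in unary, and $\Theta_2^p$-complete if the costs are also unary. Series-parallel networks never exhibit the paradox, but with one additional arc and binary data the problem is already $\Sigma_2^p$-complete. Finally, for $k\ge4$ uncertain arcs, the largest possible number of separate ranges on which $\cw$ decreases lies between $(k-2)!/2^{k-2}$ and $\mathrm{e}^2k!$.
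\end{abstract}

\maketitle

\section{Introduction}

\paragraph{The worst optimal value}
\citet{Rada2026} studied minimum cost flows in networks whose capacities are only known to lie in given intervals. Their measure of performance is the highest optimal cost over the scenarios in which the requested amount $f$ can still be delivered. We regard this value as a function $\cw(f)$ of the requested amount, and call it the \emph{cost curve} of the network.

\paragraph{The more-for-less paradox}
Without uncertainty, the cost curve is convex and nondecreasing. With uncertainty, a larger request rules out some scenarios, and these may be the expensive ones. Rada et al.\ give a network on four nodes with $\cw(1)=12$ and $\cw(2)=4$. They then ask for which graphs and costs \emph{some} choice of intervals produces such a decrease, and relate this question to augmenting paths of negative cost.

\paragraph{Motivation 1: Recognizing the paradox in a given network}
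The operator of a network knows the intervals, and wants to know whether the paradox occurs for them. One may hope to extend the augmenting path conditions to this setting. Failing that, one may hope to decide the question by a single mixed-integer program, as Rada et al.\ do for the value $\cw(f)$. We show that neither an efficiently checkable certificate nor an efficiently constructible program exists, unless the polynomial hierarchy collapses.

\paragraph{Motivation 2: Choosing the requested flow}
Rada et al.\ propose to use $\cw$ when designing transportation contracts. If the volume of a contract is negotiable, the whole curve matters. The curves in their two examples rise once and then fall. Unimodality, or at least a small number of local maxima, would help in choosing the volume, so it is natural to ask which restrictions a cost curve obeys.

\paragraph{Outcomes of the paper}
All results concern integer flow sizes and integer capacity bounds.
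\begin{enumerate}
\item Apart from $\cw\ge0$ and $\cw(0)=0$, cost curves obey no restriction (Corollary~\ref{cor:all}). More strongly, for every Boolean circuit $C$ there is an acyclic network with $O(|C|)$ arcs such that $\cw(f)=\max_y C(f-1,y)$ for every feasible $f\ge1$ (Theorem~\ref{thm:univ}). Conversely, every cost curve with integer data has this form for a circuit of polynomial size.
\item Recognizing the paradox is complete for $\Sigma_2^p$, $\Delta_2^p$ or $\Theta_2^p$, depending on which data are written in unary (Theorem~\ref{thm:complexity}).
\item The cost curves of series-parallel networks are exactly the nondecreasing ones (Theorem~\ref{thm:sp}). With one additional arc and binary data, recognizing the paradox is $\Sigma_2^p$-complete (Theorem~\ref{thm:onearc}).
\item With $k\ge4$ uncertain arcs, the paradox can recur $(k-2)!/2^{k-2}$ times, although the box of scenarios has only $2^k$ vertices. It cannot recur $\mathrm{e}^2k!$ times (Theorem~\ref{thm:peaks}).
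\end{enumerate}

\subsection{Related results}

The closest work is that of \citet{Rada2026}. They proved that computing $\cw(f)$ is strongly NP-hard in general and NP-hard on series-parallel graphs. They also showed that it is co-NP-hard to decide whether a cost matrix avoids the paradox for all intervals. We use their integrality theorem, their knapsack network and a rescaled version of their four-node example. \citet{Hoppmann2022} proved NP-hardness and APX-hardness for a related model with interval supplies and demands. We are not aware of earlier results on the possible shapes of the cost curve, or on recognizing the paradox for given intervals.

The classical transportation paradox is due to \citet{Charnes1971} and \citet{Szwarc1971}. \citet{Deineko2003} characterized the cost matrices immune to it, and \citet{Gupta1995} treated a network version. These works do not maximize over scenarios, so their optimal value is a convex function of the perturbed data.

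For fixed capacities, the networks of \citet{Zadeh1973} yield cost curves with exponentially many breakpoints. \citet{Disser2019} proved that it is NP-hard to decide whether a parametric minimum cost flow ever uses a given arc. The curves in both works are convex and nondecreasing.

The special role of series-parallel graphs and of the Wheatstone bridge goes back to \citet{Duffin1965}. \citet{Milchtaich2006} established it for Braess' paradox.

Several of our tools are borrowed. Encoding an assignment by a path, and inconsistencies by forbidden pairs or chords, is a familiar technique \citep{Gabow1976,Bienstock1991,BangJensen2012}. The new ingredients here are gadgets that make such a path read the binary digits of $f$ and pay exactly the output of a circuit. The subset sum problem in Section~\ref{sec:sp} is due to \citet{Eggermont2012}, and \citet{Caprara2014} applied it to bilevel knapsack problems. Section~\ref{sec:peaks} uses two classical ideas: a staircase matrix is determined by its line sums \citep[cf.][]{Ryser1957}, and the cells of a lattice subdivision of a cube can be counted by volume \citep[see][]{DeLoera2010}.

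\subsection{Structure of the paper}

Section~\ref{sec:form} fixes the notation, and Section~\ref{sec:basic} collects basic properties of cost curves. Section~\ref{sec:univ} contains the simulation of circuits, which Section~\ref{sec:complexity} applies to the complexity of the paradox. Section~\ref{sec:sp} treats series-parallel networks with and without an additional arc. Section~\ref{sec:peaks} bounds the number of recurrences of the paradox, and Section~\ref{sec:concl} lists open questions.

\section{Problem formulation}\label{sec:form}

\paragraph{Networks and scenarios}
A \emph{network} consists of a directed graph $G=(V,E)$ with source $s$ and sink $t$, costs $c_e\ge0$, and capacity intervals $[\lo_e,\hi_e]$ with nonnegative integer bounds. Parallel arcs are allowed. An arc is \emph{uncertain} if $\lo_e<\hi_e$. Otherwise it is \emph{crisp}, and we write its capacity as a single number. A \emph{scenario} is a real vector $u$ with $\lo\le u\le\hi$.

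A \emph{flow of size $f$} is a vector $x\ge0$ that has net outflow $f$ at $s$ and is conserved at all nodes other than $s$ and $t$. If some flow of size $f$ satisfies $x\le u$, we call $u$ \emph{feasible for $f$}, and $c(u,f)$ denotes the least cost $c^Tx$ of such a flow.

\paragraph{The cost curve}
Let $F$ be the maximum flow size under the capacities $\hi$. The cost curve is the function
\[
\cw(f)\coloneqq\max\{c(u,f)\mid u\text{ is a scenario feasible for }f\},\qquad f\in\{0,1,\dots,F\}.
\]
It is nonnegative and $\cw(0)=0$. The \emph{more-for-less paradox} occurs if $\cw(f+1)<\cw(f)$ for some $f<F$. The problem \Paradox{} asks whether this happens in a given network with integer costs. Numbers are written in binary unless stated otherwise.

\paragraph{Compositions}
The \emph{serial composition} of two networks identifies the sink of the first with the source of the second. The \emph{parallel composition} identifies the two sources and the two sinks. A network is \emph{series-parallel} if these operations produce it from single arcs $(s,t)$.

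\section{Basic properties of the cost curve}\label{sec:basic}

We first eliminate the scenarios from the definition of $\cw$. For a flow $x\le\hi$, let $\mathcal R(x)$ be its residual graph in the scenario $\max\{\lo,x\}$. Thus an arc $e=(i,j)$ contributes
\begin{itemize}
\item a forward arc $(i,j)$ of cost $c_e$ if $x_e<\lo_e$, and
\item a backward arc $(j,i)$ of cost $-c_e$ if $x_e>0$.
\end{itemize}
In particular, an arc with $\lo_e=0$ never contributes a forward arc. We call $x$ \emph{enforceable} if it is integral and $\mathcal R(x)$ has no negative cycle. The next lemma is essentially a restatement of Lemma~6 and Theorem~9 of \citet{Rada2026}.

\begin{lemma}\label{lem:enf}
The value $\cw(f)$ is the largest cost of an enforceable flow of size $f$.
\end{lemma}
\begin{proof}
A feasible flow is optimal if and only if its residual graph has no negative cycle \citep[Theorem~9.1]{Ahuja1993}. Hence an enforceable flow $x$ is optimal in the scenario $\max\{\lo,x\}$, and $c^Tx\le\cw(f)$.

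Conversely, for integer bounds and integer $f$, the value $\cw(f)$ is attained in an integral scenario $u$ \citep[Theorem~9]{Rada2026}. This scenario has an integral optimal flow $x$. Since $\lo\le u$, the graph $\mathcal R(x)$ is contained in the residual graph of $x$ under $u$. So $x$ is enforceable.
\end{proof}

The next lemma allows us to add and to shift cost curves.

\begin{lemma}\label{lem:comp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The cost curve of a serial composition is the sum of the two cost curves, on the intersection of their domains.
\item If a network has cost curve $g$ on $\{0,\dots,F\}$, then adding an arc $(s,t)$ of cost $0$ and crisp capacity $d$ gives the curve $f\mapsto g(\max\{0,f-d\})$ on $\{0,\dots,F+d\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A flow of size $f$ in the composition is a pair of flows of size $f$ in the two parts, and the scenarios of the parts are chosen independently.

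(b) For $f\le d$, the new arc carries everything for free. For $f>d$, the old network has to carry at least $f-d$ units. Scaling its flow down to size $f-d$ preserves feasibility and does not increase the cost. So the feasible scenarios and their optimal values are those of the old network for $f-d$.
\end{proof}

By part (a), appending an arc of cost $0$ and crisp capacity $F'\le F$ restricts a cost curve to $\{0,\dots,F'\}$.

\section{Universality of the cost curve}\label{sec:univ}

Consider a Boolean circuit $C$ whose gates have at most two inputs. It has $p\ge1$ \emph{argument bits} $z_0,\dots,z_{p-1}$, a possibly empty vector $y$ of \emph{witness bits}, and $q\ge1$ output bits $w_0,\dots,w_{q-1}$. We identify the argument with the integer $z=\sum_i2^iz_i$ and write $C(z,y)=\sum_j2^jw_j$. The size $|C|$ counts inputs, gates and outputs.

\begin{theorem}\label{thm:univ}
Given such a circuit $C$, one can construct in polynomial time an acyclic network with $O(|C|)$ arcs and $F=2^p$ such that
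\[
\cw(f)=\max_y C(f-1,y)\qquad\text{for all }f\in\{1,\dots,2^p\}.
\]
All capacity bounds are at most $2^{p-1}$. Exactly $q$ arcs have nonzero costs, namely $1,2,\dots,2^{q-1}$.
\end{theorem}

\subsection{The construction}

\paragraph{Idea of the construction}
One unit of flow travels along a long \emph{line}. It first chooses a computation of $C$, then pays a toll, and then confirms the computation clause by clause. The other $f-1$ units pass through a \emph{counter}, which has one path for each binary digit. Crisp arcs of zero cost, called \emph{links}, turn every inconsistency into a residual path that bypasses a toll. Such a path can traverse a crisp counter arc forwards if the arc is not full, and backwards if it is not empty. In this way, a single unit controls an exponentially large flow.

\paragraph{The formula}
Introduce a variable for each input, gate and output of $C$, and describe each gate and output by a constant number of clauses. This standard encoding gives a CNF formula $\varphi$ with $O(|C|)$ literal occurrences, whose satisfying assignments are the computations of $C$. Add new variables $r_0,\dots,r_{q-1}$ and the clauses
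\[
W_j\coloneqq w_j\vee\neg r_j\quad(0\le j<q),\qquad T_i\coloneqq z_i\vee\neg z_i\quad(0\le i<p).
\]
Call the resulting formula $\psi$. Order its variables so that $r_{q-1},\dots,r_1,r_0$ come last, in this order.

\paragraph{The line}
A \emph{selector} consists of an entry node, an exit node and several \emph{option} nodes. Each option has an arc from the entry and an arc to the exit. The line is the serial composition of:
\begin{enumerate}
\item an \emph{initial arc} leaving $s$;
\item the \emph{variable part}: for each variable $v$ of $\psi$, in the chosen order, a selector with options $\op{v}$ and $\op{\neg v}$;
\item the \emph{toll part}: for $j=0,1,\dots,q-1$, in this order, a selector with options $b_j$ and $b'_j$;
\item the \emph{clause part}: for each clause $K$ of $\psi$, a selector with an option $\op{K,\ell}$ for each literal $\ell$ of $K$;
\item a \emph{final arc} entering $t$.
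\end{enumerate}
All arcs of the line have capacity $[0,1]$. The line arc entering $b_j$ is \emph{toll arc $j$} and has cost $2^j$. Every other arc of the network has cost $0$.

\paragraph{The counter}
For $0\le i<p$, add a path $s\to\alpha_i\to\beta_i\to t$ on two new nodes. Its middle arc has crisp capacity $2^i$, and its outer arcs have capacity $[0,2^i]$.

\paragraph{The links}
Add the following arcs of crisp capacity $1$ (see Figure~\ref{fig:counter}):
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item $\op{\neg\ell}\to\op{K,\ell}$ for each clause $K$ and each literal $\ell$ of $K$;
\item $\op{\neg r_j}\to b_j$ for $0\le j<q$;
\item $\op{z_i}\to\alpha_i$ and $\beta_i\to\op{T_i,z_i}$ for $0\le i<p$;
\item $\op{\neg z_i}\to\beta_i$ and $\alpha_i\to\op{T_i,\neg z_i}$ for $0\le i<p$.
\end{enumerate}

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,font=\small,
 nd/.style={draw,rounded corners,minimum size=6mm},
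 jn/.style={circle,fill,inner sep=1.5pt}]
\node[nd] (s) at (0,0) {$s$};
\node[jn] (a) at (1.4,0) {};
\node[nd] (z) at (3,0.9) {$\op{z_i}$};
\node[nd] (nz) at (3,-0.9) {$\op{\neg z_i}$};
\node[jn] (b) at (4.6,0) {};
\node[nd] (toll) at (6.5,0) {toll part};
\node[jn] (c) at (8.4,0) {};
\node[nd] (Tz) at (10.1,0.9) {$\op{T_i,z_i}$};
\node[nd] (Tn) at (10.1,-0.9) {$\op{T_i,\neg z_i}$};
\node[jn] (d) at (11.8,0) {};
\node[nd] (t) at (13,0) {$t$};
\node[nd] (al) at (5.4,-3) {$\alpha_i$};
\node[nd] (be) at (7.6,-3) {$\beta_i$};
\foreach \x/\y in {s/a,b/toll,toll/c,d/t} \draw[dotted,thick] (\x)--(\y);
\foreach \x/\y in {a/z,a/nz,z/b,nz/b,c/Tz,c/Tn,Tz/d,Tn/d} \draw (\x)--(\y);
\foreach \x/\y in {z/al,be/Tz,nz/be,al/Tn} \draw[dashed,blue] (\x)--(\y);
\draw (s) to[bend right=25] node[below,sloped] {$[0,2^i]$} (al);
\draw (al)--node[below] {$2^i$} (be);
\draw (be) to[bend right=25] node[below,sloped] {$[0,2^i]$} (t);
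\end{tikzpicture}
\caption{One path of the counter with its links (L3) and (L4), drawn dashed. Dotted arrows stand for omitted parts of the line.}\label{fig:counter}
\end{figure}

The network has $O(|C|)$ arcs. It is acyclic: a topological order follows the line, with the nodes $\alpha_i,\beta_i$ inserted just after the variable part. The upper capacities of the arcs leaving $s$ sum to $2^p$, and the line and the counter can carry this amount. Hence $F=2^p$.

\subsection{Correctness of the construction}

We first show that every computation can be enforced.

\begin{lemma}\label{lem:complete}
For all $z$ and $y$, there is an enforceable flow of size $z+1$ and cost $C(z,y)$.
\end{lemma}
\begin{proof}
Take the computation of $C$ on $(z,y)$ and set $r_j\coloneqq w_j$. This assignment satisfies $\psi$. Let $P$ be a path along the line that visits the true literal of each variable and a true literal of each clause, and that visits $b_j$ exactly when $w_j=1$. Send one unit along $P$. For each $i$ with $z_i=1$, send $2^i$ units along the $i$th counter path. The resulting flow $x$ has the required size and cost.

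The forward arcs of $\mathcal R(x)$ are the links and the arcs $(\alpha_i,\beta_i)$ with $z_i=0$. Call a node \emph{dead} if it lies on no cycle of $\mathcal R(x)$. The following nodes are dead:
\begin{itemize}
\item the source, and the options of the toll and clause parts not visited by $P$, since they have no outgoing residual arcs;
\item $\alpha_i$ if $z_i=1$, since its residual arcs lead only to $s$ and to the unvisited option $\op{T_i,\neg z_i}$;
\item $\beta_i$ if $z_i=0$, since its only residual arc leads to the unvisited option $\op{T_i,z_i}$.
\end{itemize}
By (L1)--(L4), every link that starts at a true literal of the variable part ends at one of these nodes.

A negative cycle has to contain a reversed toll arc of $P$. At every earlier node of $P$, it can only continue backwards along $P$ or take a link from a true literal. So it reaches $s$ or another dead node, which is impossible.
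\end{proof}

Conversely, an enforceable flow can pay tolls only if it describes a computation.

\begin{lemma}\label{lem:sound}
If $x$ is an enforceable flow of size $f\ge1$, then $c^Tx\le C(f-1,y)$ for some $y$.
\end{lemma}
\begin{proof}
We may assume $c^Tx>0$. Since the network is acyclic, $x$ is a sum of $f$ unit flows along $s$--$t$ paths. Let $P$ be one of these paths that uses a toll arc.

Let $X$ be the set of nodes of the variable and toll parts, and $Y$ the set of nodes of the toll and clause parts. The only arc entering $X$ is the initial arc, and the only arc leaving $Y$ is the final arc. Both have upper capacity $1$ and both lie on $P$. Therefore the other $f-1$ paths avoid $X\cup Y$, so they are counter paths.

Moreover, $P$ stays in $X$ from the initial arc to its first toll arc, and in $Y$ from there to the final arc. So it avoids the counter and uses no link, except possibly one link of type (L2). In particular, $P$ visits one option of each clause and one option of each variable of $\varphi$. The latter options define an assignment $\theta$ of the variables of $\varphi$.

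Every link not used by $P$ is a forward arc of $\mathcal R(x)$. We repeatedly use the following observation.
\begin{itemize}
\item[$(*)$] If the subpath of $P$ from $v$ to $v'$ contains a toll arc, then $\mathcal R(x)$ has no $v$--$v'$ path of cost $0$.
\end{itemize}
Indeed, such a path and the reversed subpath would form a closed walk of negative cost.

\emph{The assignment is a computation.}
By $(*)$ and (L1), $P$ cannot visit both $\op{\neg\ell}$ and $\op{K,\ell}$. So the literal chosen in each clause of $\varphi$, and in each $T_i$, is true under $\theta$. Hence $\theta$ is the computation of $C$ on some input $(z,y)$.

\emph{Its argument is $f-1$.}
If $z_i=1$, then $P$ visits $\op{z_i}$ and $\op{T_i,z_i}$. The arc $(\alpha_i,\beta_i)$ then carries $2^i$ units, since otherwise the residual path
\[
\op{z_i}\to\alpha_i\to\beta_i\to\op{T_i,z_i}
\]
contradicts $(*)$. If $z_i=0$, then $P$ visits $\op{\neg z_i}$ and $\op{T_i,\neg z_i}$. The arc $(\alpha_i,\beta_i)$ then carries no flow, since otherwise the residual path
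\[
\op{\neg z_i}\to\beta_i\to\alpha_i\to\op{T_i,\neg z_i}
\]
contradicts $(*)$. Thus $f-1=\sum_i2^iz_i=z$.

\emph{Its output bounds the cost.}
Suppose that $P$ uses toll arc $j$. If $P$ uses a link $\op{\neg r_{j'}}\to b_{j'}$, then it enters the toll part at $b_{j'}$. Hence $j'<j$, and the selector of $r_j$ precedes that of $r_{j'}$. So, whether or not $P$ uses a link, it passes through the selector of $r_j$, and the link $\op{\neg r_j}\to b_j$ carries no flow. By $(*)$, $P$ does not visit $\op{\neg r_j}$. It therefore visits $\op{r_j}$, and so it cannot visit $\op{W_j,\neg r_j}$. It visits $\op{W_j,w_j}$ instead, which forces $w_j=1$ under $\theta$.

Summing over the toll arcs of $P$ gives $c^Tx\le\sum_j2^jw_j=C(f-1,y)$.
\end{proof}

Theorem~\ref{thm:univ} now follows from Lemmas~\ref{lem:enf}, \ref{lem:complete} and~\ref{lem:sound}.

\subsection{Characterization of cost curves}

Already a trivial circuit gives a highly irregular curve.

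\begin{example}
Let $C$ output the single bit $\neg z_0$. We obtain a network with $O(p)$ arcs, only one of them with a nonzero cost, whose worst optimal values for $f=1,\dots,2^p$ are $1,0,1,0,\dots,1,0$. Similarly, a network of size polynomial in $p$ can have $\cw(f)$ equal to the largest proper divisor of $f$ for all $2\le f\le2^p$. Here the witness is the divisor.
\end{example}

If the size of the network is not restricted, every candidate function occurs.

\begin{corollary}\label{cor:all}
Let $F\ge1$. Every function $g\colon\{0,\dots,F\}\to\R$ with $g\ge0$ and $g(0)=0$ is the cost curve of an acyclic network.
\end{corollary}
\begin{proof}
Choose $p\ge1$ with $2^p\ge F$. For each $h\in\{1,\dots,F\}$, apply Theorem~\ref{thm:univ} to a circuit with one output that tests $z=h-1$, and multiply the costs by $g(h)$. The resulting curve has value $g(h)$ at $h$ and vanishes elsewhere. By Lemma~\ref{lem:comp}(a), we can add these curves and restrict the sum to $\{0,\dots,F\}$.
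\end{proof}

Theorem~\ref{thm:univ} also has a converse, so networks and circuits are equally succinct up to a polynomial.

\begin{proposition}
For every network with integer costs there is a circuit $C$, of size polynomial in the encoding length of the network, such that $\cw(f)=\max_yC(f-1,y)$ for $1\le f\le F$.
\end{proposition}
\begin{proof}
Let $y$ encode an integer vector $x$. The circuit outputs $c^Tx$ if $x$ is an enforceable flow of size $z+1$, and $0$ otherwise. This is a polynomial-time computation, so the claim follows from Lemma~\ref{lem:enf}.
\end{proof}

\section{Computational complexity of the paradox}\label{sec:complexity}

Recall that $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$ and $\Delta_2^p=\mathrm{P}^{\mathrm{NP}}$. The class $\Theta_2^p$ consists of the problems solvable in polynomial time with nonadaptive queries to an NP oracle. We use three known results.
\begin{itemize}
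\item Deciding whether $\exists a\,\forall y\,\phi(a,y)$ holds for a Boolean formula $\phi$ is $\Sigma_2^p$-complete \citep{Stockmeyer1976}.
\item Deciding whether a formula is satisfiable and its largest satisfying assignment, read as a binary number, is odd is $\Delta_2^p$-complete \citep{Krentel1988}.
\item Deciding whether the clique number of a graph is odd is $\Theta_2^p$-complete \citep{Wagner1987}; see \citet{Buss1991} for the equivalent definitions of the class.
\end{itemize}

\begin{theorem}\label{thm:complexity}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \Paradox{} is $\Sigma_2^p$-complete. It remains so for acyclic networks in which one arc has cost $1$ and all others have cost $0$, and for acyclic networks in which all arcs have cost $1$.
\item If the capacity bounds are written in unary, \Paradox{} is $\Delta_2^p$-complete.
\item If the capacity bounds and the costs are written in unary, \Paradox{} is $\Theta_2^p$-complete.
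\end{enumerate}
The hardness in (b) and (c) holds for acyclic networks with $F=2$ and all capacity bounds in $\{0,1\}$.
\end{theorem}
\begin{proof}
\emph{Membership.} By Lemma~\ref{lem:enf}, the paradox occurs if and only if there is an enforceable flow of some size $f<F$ that costs more than every enforceable flow of size $f+1$. Enforceability can be tested in polynomial time, so this is a $\Sigma_2^p$ condition. Likewise, deciding whether $\cw(f)\ge\gamma$ is in NP. For unary capacities, $F$ is polynomially bounded, and binary search with an NP oracle computes the whole curve. If the costs are also unary, then $\cw(f)\le c^T\hi$ is polynomially bounded, and all pairs $(f,\gamma)$ can be queried at once.

\emph{Hardness in (a).} Write the argument as $z=2a+z_0$. Let $C(z,y)=1$ if $z_0=0$ or $\phi(a,y)$ is false, and $C(z,y)=0$ otherwise. The network from Theorem~\ref{thm:univ} has a single arc of nonzero cost, and
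\[
\cw(2a+1)=1,\qquad
\cw(2a+2)=\begin{cases}0&\text{if }\phi(a,y)\text{ holds for all }y,\\1&\text{otherwise.}\end{cases}
\]
So the paradox occurs if and only if $\exists a\,\forall y\,\phi(a,y)$.

To obtain unit costs, number the nodes $1,\dots,n$ topologically, with $s=1$ and $t=n$. Give each arc $e=(i,j)$ the cost $c'_e\coloneqq nc_e+j-i\in\{1,\dots,2n\}$. Every flow of size $f$ satisfies $c'^Tx=nc^Tx+(n-1)f$, so the new curve is $n\cw(f)+(n-1)f$. It decreases exactly where $\cw$ does. Now replace $e$ by a path of $c'_e$ arcs of cost $1$. The first of them keeps the interval of $e$, and the others get crisp capacity $\hi_e$. This leaves the curve unchanged.

\emph{Hardness in (b) and (c).} Let a circuit compute a nonnegative integer $\mu(y)$, and let $\mu^*\coloneqq\max_y\mu(y)$. Apply Theorem~\ref{thm:univ} with $p=1$ to
\[
C(0,y)=\mu(y),\qquad C(1,y)=2\lfloor\mu(y)/2\rfloor .
\]
Then $F=2$, $\cw(1)=\mu^*$ and $\cw(2)=2\lfloor\mu^*/2\rfloor$. So the paradox occurs if and only if $\mu^*$ is odd. For (b), let $\mu(y)=y$ if $y$ satisfies the given formula, and $\mu(y)=0$ otherwise. For (c), let $y$ encode a set of vertices, and let $\mu(y)$ be its size if it is a clique, and $0$ otherwise. In this case logarithmically many output bits suffice, so the costs are polynomially bounded.
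\end{proof}

\paragraph{Limits of possible characterizations}
Suppose that the occurrence of the paradox in a given network were always certified by a flow with an augmenting path, or by any other object of polynomial size that can be checked in polynomial time. Then $\Sigma_2^p=\mathrm{NP}$, and so $\mathrm{NP}=\text{co-NP}$. Certificates for the absence of the paradox would have the same consequence. If the answer could be read off in polynomial time from a mixed-integer linear program constructed in polynomial time and solved to optimality, then $\Sigma_2^p=\Delta_2^p$.

\section{Series-parallel networks and one additional arc}\label{sec:sp}

The links of Section~\ref{sec:univ} make the underlying graph complicated. We now show that the $\Sigma_2^p$-hardness appears as soon as we leave the class of series-parallel networks.

\subsection{Series-parallel networks}

The first half of the following proof refines the augmenting path argument of \citet[Proposition~16]{Rada2026}.

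\begin{theorem}\label{thm:sp}
Let $F\ge1$. A function $g\colon\{0,\dots,F\}\to\R$ with $g(0)=0$ is the cost curve of a series-parallel network if and only if it is nondecreasing.
\end{theorem}
\begin{proof}
Consider a series-parallel network and $f<F$. Let $u$ be an integral scenario with $c(u,f)=\cw(f)$, and let $x$ be an integral optimal flow for it. Among the integral scenarios $u'\ge u$ feasible for $f+1$, choose a componentwise minimal one. Let $x'$ be an integral optimal flow of size $f+1$ under $u'$.

By flow decomposition, $x'-x$ contains a simple undirected $s$--$t$ path $P$ with $x'_e>x_e$ on its forward arcs and $x'_e<x_e$ on its backward arcs. In a series-parallel network, such a path has no backward arcs. This follows by induction: the path lies in one part of a parallel composition, and it splits at the merged node of a serial composition. Let $\chi$ be the incidence vector of $P$.

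The vector $x+\chi$ is a flow of size $f+1$ with $x+\chi\le u'$. By minimality, $u'=\max\{u,x+\chi\}$, and hence $u'\le u+\chi$. Therefore $x'-\chi$ is a flow of size $f$ with $x'-\chi\le u$, and
\[
\cw(f)=c(u,f)\le c^T(x'-\chi)\le c^Tx'\le\cw(f+1).
\]

Conversely, let $g$ be nondecreasing. For $1\le h\le F$, take two parallel arcs: one with cost $0$ and capacity $[h-1,F-1]$, and one with cost $\delta_h\coloneqq g(h)-g(h-1)$ and capacity $[0,1]$. The curve of this network is $0$ for $f<h$. For $h\le f\le F$ it is $\delta_h$, attained in the scenario $(f-1,1)$. The serial composition of these $F$ networks has the curve $g$.
\end{proof}

\subsection{Adding one arc}

Call a network \emph{almost series-parallel} if it is acyclic and deleting one arc makes it series-parallel. The next lemma uses the additional arc to subtract a linear function from a cost curve.

\begin{lemma}\label{lem:tilt}
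Let $N$ be an acyclic network with cost curve $g$ on $\{0,\dots,F\}$. Let $0\le L<R\le F$ be integers and $\lambda>0$. There is an acyclic network $N'$ with two more uncertain arcs whose cost curve $g'$ has domain $\{0,\dots,2R-L\}$, is nondecreasing on $\{0,\dots,R\}$, and satisfies
\[
g'(R-L+h)=g(h)+\lambda(L+R-h)\qquad\text{for }L\le h\le R.
\]
If $N$ is series-parallel, then $N'$ is almost series-parallel.
\end{lemma}
\begin{proof}
We use the bridge on nodes $s,1,2,t$ from Example~2 of \citet{Rada2026}, with different data. The arcs $(s,1)$, $(1,2)$ and $(2,t)$ have crisp capacity $R$, and the arcs $(s,2)$ and $(1,t)$ have capacity $[0,R]$. The arc $(1,2)$ has cost $\lambda$, and the others have cost $0$. A flow of size $f$ satisfies
\[
x_{12}=f-x_{s2}-x_{1t}=x_{s1}+x_{2t}-f,
\]
so $x_{12}\le\min\{f,2R-f\}$. For $f\le2R$, the scenario $u_{s2}=u_{1t}=\max\{0,f-R\}$ is feasible and forces equality. Hence the bridge has the curve $\lambda\min\{f,2R-f\}$ on $\{0,\dots,2R\}$.

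Add to $N$ a parallel arc of cost $0$ and crisp capacity $R-L$. Then append the bridge, followed by an arc of cost $0$ and crisp capacity $2R-L$. By Lemma~\ref{lem:comp},
\[
g'(f)=g(\max\{0,f-R+L\})+\lambda\min\{f,2R-f\}\qquad(0\le f\le2R-L),
\]
which has the stated properties. The bridge becomes series-parallel when $(1,2)$ is deleted.
\end{proof}

Thus, up to translation, every shape already occurs in a part of the curve of an almost series-parallel network.

\begin{corollary}
Let $H\ge1$ and $g\colon\{0,\dots,H\}\to\R$ with $g\ge0$ and $g(0)=0$. There are an almost series-parallel network and a constant $\kappa$ such that $\cw(H+h)=\kappa+g(h)$ for $0\le h\le H$.
\end{corollary}
\begin{proof}
For $\lambda>\max g$, the function $g(h)+\lambda h$ is nondecreasing. Realize it by Theorem~\ref{thm:sp}, and apply Lemma~\ref{lem:tilt} with $L=0$ and $R=H$.
\end{proof}

\paragraph{Items}
We need a gadget from the proof of Theorem~11 of \citet{Rada2026}. An \emph{item} of integer weight $a\ge1$ is a pair of parallel crisp arcs: one with capacity $a-1$ and cost $0$, and one with capacity $1$ and cost $a$. The item is \emph{full} if it carries $a$ units. An enforceable flow uses the second arc only if the item is full, since otherwise the two arcs give a negative residual cycle. So, if all arcs outside the items have cost $0$, the cost of an enforceable flow is the total weight of its full items.

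\begin{theorem}\label{thm:onearc}
For data written in binary, \Paradox{} is $\Sigma_2^p$-complete on almost series-parallel networks.
\end{theorem}
\begin{proof}
Membership was shown in Theorem~\ref{thm:complexity}. By \citet{Eggermont2012}, the following problem is $\Sigma_2^p$-complete \citep[see also][]{Caprara2014}. Given positive integers $a_1,\dots,a_n$ and integers $0\le L<R$, is there an integer $h$ with $L<h\le R$ that is not the sum of a subfamily of $a_1,\dots,a_n$?

If $R>\sum_ia_i$, the answer is yes, and we output a fixed bridge from the proof of Lemma~\ref{lem:tilt}. Otherwise, let $N$ have, for each $i$, an arc $(s,v_i)$ of cost $0$ and capacity $[0,a_i]$, and an item of weight $a_i$ from $v_i$ to $t$. This network is series-parallel.

Let $\sigma(h)$ be the largest subset sum not exceeding $h$. We claim that $\sigma$ is the cost curve of $N$. The weight of the full items in a flow of size $h$ is a subset sum not exceeding $h$, so $\cw(h)\le\sigma(h)$. Conversely, let $\sum_{i\in I}a_i=\sigma(h)$. Choose integers $0\le u_{sv_i}\le a_i$ with sum $h$ and with $u_{sv_i}=a_i$ for $i\in I$. This scenario is feasible for $h$ and forces the items in $I$ to be full.

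Apply Lemma~\ref{lem:tilt} with $\lambda=1$. The resulting network exhibits the paradox if and only if $\sigma(h)-\sigma(h-1)<1$ for some $h$ with $L<h\le R$. This inequality holds exactly when $h$ is not a subset sum.
\end{proof}

\section{The number of recurrences of the paradox}\label{sec:peaks}

Finally, we consider networks with few uncertain arcs, a class that \citet{Rada2026} suggest for further study. An integer $0<f<F$ is a \emph{peak} if
\[
\cw(f-1)\le\cw(f)>\cw(f+1).
\]
The peaks are the left endpoints of the maximal ranges on which $\cw$ strictly decreases, so they count the separate occurrences of the paradox. Let $\nu(k)$ be the supremum of the number of peaks over all networks with $k$ uncertain arcs and any number of crisp arcs.

\begin{theorem}\label{thm:peaks}
For every $k\ge4$,
\[
\frac{(k-2)!}{2^{k-2}}\le\nu(k)<\mathrm{e}^2\,k!.
\]
In particular, $\log\nu(k)=k\log k+O(k)$.
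\end{theorem}

We prove the two bounds separately, starting with the construction.

\begin{proposition}\label{pro:lower}
Let $k\ge4$, $n_1\coloneqq\lfloor k/2\rfloor-1$ and $n_2\coloneqq\lceil k/2\rceil-1$. There is an acyclic network with $k$ uncertain arcs and at least $n_1!\,n_2!\ge(k-2)!/2^{k-2}$ peaks.
\end{proposition}
\begin{proof}
For $1\le i\le n_1$ and $1\le j\le n_2$, let $a_{ij}\coloneqq2^{(i-1)n_2+j}$, and let $A\coloneqq\sum_{i,j}a_{ij}$. The network $N$ has nodes $s$, $t$, $v_i$ and $v'_j$. It has arcs $(s,v_i)$ and $(v'_j,t)$ of cost $0$ and capacity $[0,A]$, and an item of weight $a_{ij}$ from $v_i$ to $v'_j$. So it has $k-2$ uncertain arcs, and its curve $g$ has domain $\{0,\dots,A\}$. The weight of the full items is even and at most the size of the flow. Hence
\begin{equation}\label{eq:odd}
g(h)\le h\ \text{ for all }h,\qquad g(h)<h\ \text{ for odd }h.
\end{equation}

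For permutations $\rho$ of $\{1,\dots,n_1\}$ and $\tau$ of $\{1,\dots,n_2\}$, define
\[
D\coloneqq\{(i,j)\mid\rho(i)<\tau(j)\},\qquad h_D\coloneqq\sum_{(i,j)\in D}a_{ij}.
\]
Since $n_1\le n_2\le n_1+1$, row $i$ of $D$ has $n_2-\rho(i)$ elements and column $j$ has $\tau(j)-1$ elements. So $D$ determines $(\rho,\tau)$. The weights are distinct powers of two, so we obtain $n_1!\,n_2!$ distinct even numbers $h_D$. Each is smaller than $A$, because one column of $D$ is empty.

We claim that $g(h_D)=h_D$. Let $\xi^D_{ij}=a_{ij}$ on $D$ and $\xi^D_{ij}=0$ elsewhere. The scenario
\[
u_{sv_i}=\sum_j\xi^D_{ij},\qquad u_{v'_jt}=\sum_i\xi^D_{ij}
\]
is feasible for $h_D$, and every flow of this size saturates all uncertain arcs. The amounts $\xi_{ij}$ that such a flow sends through the items therefore have the same row and column sums as $\xi^D$. This gives
\[
\sum_{i,j}\bigl(\tau(j)-\rho(i)-\tfrac12\bigr)\bigl(\xi^D_{ij}-\xi_{ij}\bigr)=0.
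\]
On $D$, the first factor is positive and the second is nonnegative. Outside $D$, the first factor is negative and the second is nonpositive. Thus $\xi=\xi^D$, all items in $D$ are full, and the claim follows.

Apply Lemma~\ref{lem:tilt} with $L=0$, $R=A$ and $\lambda=1$. The new network has $k$ uncertain arcs. Its curve is nondecreasing up to $A$ and satisfies $g'(A+h)=A+g(h)-h$ for $0\le h\le A$. By \eqref{eq:odd}, we have $g'\le A$ everywhere and $g'(A+h_D+1)<A$. Since $g'(A+h_D)=A$, every $A+h_D$ is a peak. Finally, $n_1!\,n_2!=(k-2)!/\binom{k-2}{n_1}\ge(k-2)!/2^{k-2}$.
\end{proof}

For the upper bound, we assign the peaks to distinct vertices of a polytope and count these vertices by volume.

\begin{proposition}\label{pro:upper}
A network with $k$ uncertain arcs has fewer than $\mathrm{e}^2k!$ peaks.
\end{proposition}
\begin{proof}
Identify the scenarios with the points of a box $B\subseteq\R^k$. The capacity of an $s$--$t$ cut $S$ has the form $\gamma_S+\chi_S^Tu$, where $\gamma_S$ is a constant and $\chi_S\in\{0,1\}^k$. Let $\Phi(u)$ be the minimum of these capacities. By the max-flow min-cut theorem, the feasible pairs with real $f$ form the polytope
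\[
Q\coloneqq\{(u,f)\in B\times\R\mid0\le f\le\Phi(u)\}.
\]
We call the last coordinate the \emph{height}. The function $c(u,f)$ is convex on $Q$, since a convex combination of feasible flows is feasible for the same combination of the pairs $(u,f)$.

Let $f$ be a peak. We claim that $Q$ has a vertex with height in the open interval $(f-1,f+1)$. Suppose not. Then all vertices of the polytope $Q\cap(\R^k\times[f-1,f+1])$ have height $f-1$ or $f+1$. So every $(u,f)\in Q$ is the midpoint of two points $(u^-,f-1)$ and $(u^+,f+1)$ of $Q$. Convexity gives $2\cw(f)\le\cw(f-1)+\cw(f+1)$, which is false at a peak. Two peaks differ by at least $2$, so their intervals are disjoint. It therefore suffices to count the vertices of $Q$ of positive height.

Each such vertex has the form $(u,\Phi(u))$. Fix a face of $B$, let $J$ be its set of free coordinates, and let $j\coloneqq|J|$. We show that at most $j!$ of these vertices have $u$ in the relative interior of the face. This is clear for $j=0$. For $j\ge1$, define
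\[
Z(u)\coloneqq\operatorname{conv}\{\chi_S|_J\mid S\text{ is a minimum cut under }u\}\subseteq[0,1]^J.
\]

The polytope $Z(u)$ is full-dimensional. Otherwise there are a nonzero vector $d$ supported on $J$ and a number $\delta$ with $\chi_S^Td=\delta$ for all minimum cuts $S$. Both points $(u,\Phi(u))\pm\varepsilon(d,\delta)$ would then lie in $Q$ for small $\varepsilon>0$, which is impossible at a vertex. So $Z(u)$ contains a $j$-dimensional simplex with integer vertices, and its volume is at least $1/j!$.

Now let $u\ne u'$ give two such vertices for the same face. Let $S$ be any minimum cut under $u$, and $S'$ any minimum cut under $u'$. Adding the inequalities
\[
\gamma_S+\chi_S^Tu\le\gamma_{S'}+\chi_{S'}^Tu,\qquad
\gamma_{S'}+\chi_{S'}^Tu'\le\gamma_S+\chi_S^Tu'
\]
gives $\chi_S^T(u-u')\le\chi_{S'}^T(u-u')$. The vector $u-u'$ is nonzero and supported on $J$. So a hyperplane weakly separates $Z(u)$ from $Z(u')$, and their interiors are disjoint. The cube $[0,1]^J$ has room for at most $j!$ such polytopes.

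The box $B$ has $\binom kj2^{k-j}$ faces of dimension $j$. Hence the number of peaks is at most
\[
\sum_{j=0}^k\binom kj2^{k-j}j!=k!\sum_{i=0}^k\frac{2^i}{i!}<\mathrm{e}^2k!.\qedhere
\]
\end{proof}

Propositions~\ref{pro:lower} and~\ref{pro:upper} together prove Theorem~\ref{thm:peaks}.

\section{Conclusion}\label{sec:concl}

On integer flow sizes, the worst optimal value can be any nonnegative function that vanishes at zero, and acyclic networks describe such functions as succinctly as circuits with a maximized witness. Series-parallel networks give exactly the nondecreasing ones. For binary data, one further arc makes the recognition of the more-for-less paradox $\Sigma_2^p$-complete. Hence, unless $\mathrm{NP}=\text{co-NP}$, the paradox in a given network has no characterization by efficiently checkable certificates, even in this small class.

Three questions remain open. The bounds on $\nu(k)$ differ by a factor of order $k^22^k$, and we do not know whether $\nu(k)/k!$ decays exponentially. The construction in Theorem~\ref{thm:univ} is not planar in general, and we do not know whether planar networks of polynomial size can simulate circuits exactly. Finally, our hardness proofs rely on arcs with positive lower bounds. It would be interesting to characterize the cost curves of networks with directed cycles in which all lower bounds are zero.

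\end{document}
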